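# Spurious Policy Consensus in Distributed Off-Policy Actor-Critic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the convergence guarantee for actor-critic methods with policy consensus extends when the local critics contain a state baseline. We measure the distance between the target and behavior policies in standard deviations of the exploration noise. For a discount factor $\gamma$, every limit of the algorithm at distance less than $\sqrt{\gamma^{-2}-1}$ is stationary. At every larger distance, we construct a problem on which, with probability arbitrarily close to one, all iterates converge and the agents agree on a nonstationary policy. The agents responsible have rewards of arbitrarily small size $\delta$ that do not depend on the actions. The failure persists on an open set of problems, throughout which the limit is independent of all rewards. It is caused by time scale separation: it occurs when the initial ratio of the actor and critic step sizes is below a constant multiple of $\delta^3$, and it disappears above another such multiple.

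## I. INTRODUCTION

Off-policy actor-critic methods improve a target policy using data generated by a different policy [1], [2]. Their critics are often trained by gradient temporal difference (GTD) learning, which is stable for a fixed target policy [3], [4]. The usual analysis lets the critic run faster than the actor and replaces it by the solution of a linear temporal difference (TD) equation.

Distributed versions differ in what the agents share. In [5], the agents agree on a common critic. Zhang and Zavlanos [6] instead keep the critics private and apply consensus to the policy. They argue that each TD solution is a Lipschitz function of the policy, and conclude that the agents approach a set $\Lambda$ of stationary policies. The argument relies on [1], where the matrix of the TD equation is assumed nonsingular. That assumption is not listed in [6]. It may appear harmless, since singular policies typically form a set of measure zero.

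Here we show that this set can attract the algorithm. Near a singular policy, the null component of a local critic acts as a Lagrange multiplier in the Arrow–Hurwicz–Uzawa method [7]. It holds the whole network on the hypersurface where that critic is singular. With $d$ policy parameters, $d$ local critics can therefore fix the policy completely. We find the exact distance from the behavior policy beyond which this can happen, and the order of the step size ratio at which it begins in our construction.

Other failures of off-policy actor-critic methods are known. The off-policy gradient can lead to a wrong policy because it weights the states incorrectly [8], [9], and an inaccurate TD solution can reverse the update [10]. In our construction, the off-policy gradient is a constant multiple of the true gradient. The TD solutions also reproduce that direction to arbitrary accuracy outside thin layers around the singular policies.

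The closest earlier results concern singular TD equations. Kolter [11] showed that a suitably chosen sampling distribution makes the TD solution arbitrarily inaccurate, and [12] gives lower bounds for all estimators. Regularized GTD with a singular matrix is studied in [13]. These results concern a fixed policy. For a moving policy, [14] adds a ridge penalty and leaves the unregularized case open. Compared to these works, we do not tune the problem to be singular at a given policy. The actor starts at the mean of the behavior policy, finds a singular policy by itself, and stays there, even if the problem is perturbed.

Section II describes the algorithm. Section III states the question and constructs the problem instance. Section IV contains the analysis and the main result, Theorem IV.10. Section V gives numerical values, and Section VI concludes.

## II. PRELIMINARIES

### A. The Reinforcement Learning Problem

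A network of $N$ agents observes a common state $s$ and a continuous action $a$. Agent $i$ receives the reward $r_i(s,a)$, discounted by $\gamma\in(0,1)$. Actions are drawn from a fixed behavior policy $\beta$. In the model, $\mathbb E$ denotes expectation over a stationary transition $(s,a,s')$ under $\beta$.

The target policy is $\pi_\theta(s)=\phi(s)^T\theta$, with $\theta\in\mathbb R^d$. Let $V_i^\theta$ and $Q_i^\theta$ be its local value functions. The objective and the off-policy gradient of [2], [6] are
$$
J_\beta(\theta)=\sum_i\mathbb E[V_i^\theta(s)],\qquad 
\hat\nabla J_\beta(\theta)=\sum_i\mathbb E\big[\phi(s)\nabla_aQ_i^\theta(s,\pi_\theta(s))\big].
$$

### B. Actor Critic Method

Agent $i$ uses the compatible critic of [2],
$$
\hat Q_i(s,a)=(a-\pi_\theta(s))^T\phi(s)^Tw_i+\psi_i(s)^Tv_i, \tag{1}
$$
where the vector $\psi_i$ of baseline features may be empty.

Assumption III.1 in [6] omits the baseline. In that case $\hat Q_i(s',\pi_\theta(s'))=0$, so the critic fits only the immediate reward and does not depend on $\gamma$. We study the extension to (1), which allows the critics to account for future rewards. Our result is not a counterexample to the baseline-free statement.

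Let $q_i=(w_i,v_i)$, $\Phi_i=(\phi(s)(a-\pi_{\theta_i}(s)),\psi_i(s))$ and $\Phi_i^+=(0,\psi_i(s'))$, where $\theta_i$ is the local policy estimate. On the transition $X_t=(s(t),a(t),s(t+1))$, the agents simultaneously apply the GTD rule of [4] and the consensus rule of [6]:
$$
\begin{aligned}
\mathrm{TD}_i&=r_i+\gamma q_i^T\Phi_i^+-q_i^T\Phi_i,\\
q_i&\leftarrow q_i+\alpha_t(\mathrm{TD}_i\,\Phi_i-\gamma\Phi_i^+\Phi_i^Ty_i),\\
y_i&\leftarrow y_i+\alpha_t(\mathrm{TD}_i-\Phi_i^Ty_i)\Phi_i,\\
\theta_i&\leftarrow\textstyle\sum_j[W_t]_{ij}\big(\theta_j+\epsilon_t\alpha_t\phi(s)\phi(s)^Tw_j\big).
\end{aligned}\tag{2}
$$
Here $y_i$ is an auxiliary variable, $W_t$ is the communication matrix, and $\epsilon_t$ is the step size ratio. All agents start from the same policy.

## III. PROBLEM FORMULATION

For a common parameter $\theta$, define
$$
A_i=\mathbb E[\Phi_i(\Phi_i-\gamma\Phi_i^+)^T],\quad \Gamma_i=\mathbb E[\Phi_i\Phi_i^T],\quad b_i=\mathbb E[r_i\Phi_i],
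$$
and let $D_i=A_i+\Gamma_i$ and $G=\frac1N\mathbb E[\phi\phi^T]$. In the variables $\omega_i=q_i-y_i$, the mean dynamics of (2) with a constant ratio $\epsilon$ are
$$
\dot\omega_i=A_i^Ty_i,\qquad \dot y_i=b_i-A_i\omega_i-D_iy_i,\qquad \dot\theta=\epsilon G\sum_iw_i. \tag{3}
$$

The stationary set $\Lambda$ consists of the $\theta$ for which the TD equations $A_iq_i=b_i$ have solutions with $G\sum_iw_i=0$. When $A_i$ is invertible, we denote the $w$ block of $A_i^{-1}b_i$ by $\chi_i(\theta)$.

Let $\bar a(s)$ and $\Sigma(s)$ be the mean and covariance of the behavior action, and set
$$
\Delta(\theta)=\sup_s\big|\Sigma(s)^{-1/2}(\pi_\theta(s)-\bar a(s))\big|,\qquad R_\gamma=\sqrt{\gamma^{-2}-1}.
$$
We ask for which values of $\Delta$ a limit of (2) must lie in $\Lambda$. The negative part of the answer uses the following problem $\mathcal P_\delta$. Fix $R>R_\gamma$, $d\ge1$ and $N>d$. Let $m=1+R^2$ and $R^*=R+1$.

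**Exploration noise.** Define
$$
h(\xi)=h_0+R^*\arctan\xi-\tfrac12\log(1+\xi^2),\qquad h'(\xi)=\frac{R^*-\xi}{1+\xi^2}.
$$
Let $\xi$ have mean zero, variance one and $\mathbb E[\xi h(\xi)]>0$. Let its density be positive on a compact interval $\mathcal I$ and zero elsewhere, where $[0,R^*]\subset\mathcal I\subset(-1/R,\infty)$. Such a law is obtained by slightly smoothing and restandardizing the mean zero law on $\{-1/R^*,R^*\}$. Choose $h_0$ so that $R^*\mathbb E[h(\xi)]=\mathbb E[\xi h(\xi)]$.

**Transitions.** The states are a hub and the reachable triples $(j,l,\sigma)$, consisting of a block $j\le d$, a counter $l$ and a scale $\sigma>0$. Since $\gamma\sqrt m>1$, there is a bounded random integer $L\ge1$ with $1-1/\mathbb E[L]=1/(\gamma\sqrt m)$.

The chain stays at the hub with probability $1/2$. Otherwise it moves to $(j,L,1)$, with $j$ uniform. From $(j,l,\sigma)$ it returns to the hub if $l=1$, and otherwise moves to
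$$
\big(j,\ l-1,\ \sigma(1+R\xi)/\sqrt m\big),
$$
where $\xi$ is $a/\sqrt\sigma$ clipped to $\mathcal I$. The behavior action is $a=\sqrt\sigma\,\xi$ with fresh noise $\xi$, taking $\sigma=1$ at the hub.

**Features and rewards.** All features and rewards vanish at the hub. In block $j$, they are as follows.

- The policy feature $\phi$ is $\sqrt\sigma$ times the $j$th unit vector.
- Agent $i\le d$ has the baseline feature $\psi_i=\sigma\mathbb 1\{i=j\}$ and the reward $\delta_i\mathbb 1\{i=j\}$, where $\delta_i=i\delta$.
- Agent $N$ has no baseline and has the reward $h(a/\sqrt\sigma)$. The argument is clipped to a compact interval containing $\mathcal I$ and $[-2,R+2]$.
- Any remaining agents have no baseline and zero reward.

The multiplier $(1+R\xi)/\sqrt m$ has second moment one. Hence $\nu=\mathbb E[\sigma^2\mathbb 1\{\text{block }j\}]$ is the stationary probability of a block. Since the block and the counter do not depend on the actions, on $[-2,R+2]^d$ we have
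$$
J_\beta(\theta)=\frac{\nu}{1-\gamma}\sum_j\big(h(\theta_j)+\delta_j\big),\qquad \hat\nabla J_\beta=(1-\gamma)\nabla J_\beta. \tag{4}
$$
In (4) and in the analysis of (3), $\theta_j$ denotes the $j$th coordinate of $\theta$. The policy $R^*\mathbf 1$ is globally optimal, and agents $1,\dots,d$ are indifferent among all policies.

## IV. CONVERGENCE ANALYSIS

We first prove the positive result and a general criterion for convergence to a singular equilibrium. We then solve the mean dynamics of $\mathcal P_\delta$ and apply the criterion. The following assumptions are used throughout.

**Assumption IV.1.** The behavior chain is uniformly ergodic. The rewards, features and behavior actions are bounded. The matrices $\Sigma(s)$, $G$ and $\mathbb E[\psi_i\psi_i^T]$ are positive definite.

The problem $\mathcal P_\delta$ satisfies this assumption. In particular, from every state it is at the hub after $\max L$ steps with probability at least $2^{-\max L}$.

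**Assumption IV.2.** For some $1/2<\lambda_w<\lambda_\theta\le1$, $t_0\ge1$ and $0<\epsilon\le1$,
$$
\alpha_t=(t+t_0)^{-\lambda_w},\qquad \epsilon_t=\epsilon(1+t/t_0)^{\lambda_w-\lambda_\theta}.
$$

These sequences satisfy the step size conditions of [6] and include the exponents used there.

**Assumption IV.3.** The matrices $W_t$ are i.i.d., row stochastic and independent of the trajectory. Moreover, $\mathbf 1^T\mathbb E[W_t]=\mathbf 1^T$ and $\rho_W=\|\mathbb E[W_t^T(I-\frac1N\mathbf 1\mathbf 1^T)W_t]\|<1$.

This is the gossip model of [6], [15]. It includes exact averaging at every step.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\asymp$ for equality up to such factors.

The first lemma specializes covariance conditions of the type in [11], [16] to the critic (1).

**Lemma IV.4.** If $\Delta(\theta)<R_\gamma$, then every $A_i(\theta)$ is invertible.

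*Proof.* Fix $q_i$ and let $\hat V(s)=\hat Q_i(s,\pi_\theta(s))$. Write $\hat Q_i(s,a)=\bar Q(s)+\lambda(s)^T(a-\bar a(s))$. The Cauchy–Schwarz inequality gives
$$
\hat V(s)^2\le(1+\Delta^2)(\bar Q^2+\lambda^T\Sigma\lambda)=(1+\Delta^2)\,\mathbb E[\hat Q_i^2\mid s].
$$
Since $s$ and $s'$ have the same law,
$$
q_i^TA_iq_i=\mathbb E[\hat Q_i^2]-\gamma\mathbb E[\hat Q_i\hat V(s')]\ge\big(1-\gamma\sqrt{1+\Delta^2}\big)\mathbb E[\hat Q_i^2].
$$
This is positive for $q_i\ne0$ by Assumption IV.1. ∎

Next we control the noise, using the consensus estimate of [15] and the Poisson equation method of [17]. Let $z$ collect all $(\omega_i,y_i)$. Let $\bar\theta(t)$ be the average of the local policies, $\theta_\perp(t)$ their disagreement, and $Y_t=(\bar\theta(t),z(t))$. The *truncated algorithm* multiplies each agent's increments by a smooth, compactly supported function of its variables that equals one on a large ball.

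**Lemma IV.5.** Let $V_t(Y)=V^0(Y)+V^1(\theta)/\epsilon_t$, where $V^0$ and $V^1$ have bounded first and second derivatives. Let $\dot V_t$ be its derivative along the truncated mean dynamics with ratio $\epsilon_t$. The truncated algorithm satisfies
$$
V_{t+1}(Y_{t+1})=V_t(Y_t)+\alpha_t\dot V_t(Y_t)+(\epsilon_{t+1}^{-1}-\epsilon_t^{-1})V^1(\bar\theta(t))+\mathcal E_{t+1}-\mathcal E_t,
$$
where $\mathcal E_0=0$. Almost surely, $\mathcal E_t$ converges and $\theta_\perp(t)\to0$. Moreover, $\sup_t(|\mathcal E_t|+|\theta_\perp(t)|+|Y_{t+1}-Y_t|)\to0$ in probability as $t_0\to\infty$.

*Proof.* Constants here may depend on $\epsilon$, but not on $t_0$. Assumption IV.2 gives $\epsilon_{t-k}\alpha_{t-k}\le(1+k)\epsilon_t\alpha_t$ and
$$
0\le\epsilon_{t+1}^{-1}-\epsilon_t^{-1}\le\epsilon^{-1}t_0^{\lambda_w-1}\alpha_t. \tag{5}
$$
By Assumption IV.3,
$$
\|\theta_\perp(t+1)\|_{L^2}\le\sqrt{\rho_W}\,\big(\|\theta_\perp(t)\|_{L^2}+C\epsilon_t\alpha_t\big),
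$$
so $\|\theta_\perp(t)\|_{L^2}\le C\epsilon_t\alpha_t$. The increment of $\bar\theta$ is the average actor increment plus a term that is linear in $\mathbf 1^T(W_t-I)$. That term has conditional mean zero. Since $W_t\mathbf 1=\mathbf 1$, its $L^2$ norm is at most $C\epsilon_t\alpha_t$. Summing the squared bounds proves the claims on $\theta_\perp$ and $Y_{t+1}-Y_t$.

Expand $V_{t+1}(Y_{t+1})$ to second order and replace every local policy by $\bar\theta$. The errors have expected size $O(\alpha_t^2)$. The communication term gives a martingale difference with second moment $O(\alpha_t^2)$. The remaining first order term is $\alpha_t\Psi_t(Y_t,X_t)$, where $\Psi_t$ is bounded, Lipschitz in $Y$, affine in $\epsilon_t$, and has stationary mean $\dot V_t$.

Let $\mathsf P$ be the kernel of $X_t$. By uniform ergodicity, $\hat\Psi_t=\sum_{k\ge0}\mathsf P^k(\Psi_t-\dot V_t)$ is also bounded, Lipschitz and affine in $\epsilon_t$. It satisfies $\Psi_t-\dot V_t=\hat\Psi_t-\mathsf P\hat\Psi_t$. The terms $\hat\Psi_t(Y_t,X_t)-\mathsf P\hat\Psi_t(Y_t,X_{t-1})$ are bounded martingale differences. Summation by parts turns the rest into boundary terms $O(\alpha_0)$ and $O(\alpha_t)$, and a series with terms
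$$
O\big(\alpha_t|Y_{t+1}-Y_t|+\alpha_t-\alpha_{t+1}+\alpha_t(\epsilon_t-\epsilon_{t+1})\big).
$$
Thus $\mathcal E_t$ is the sum of a martingale with variance at most $C\sum\alpha_t^2$, a series with expected absolute sum at most $C(\alpha_0+\sum\alpha_t^2)$, and a term $O(\alpha_t)$. Martingale convergence and Doob's inequality finish the proof. ∎

We now linearize (3) without inverting $A_i$. Write it as $\dot z=H(\theta,z)$ and $\dot\theta=\epsilon\mathcal Gz$. The matrix $M=-\partial_zH$ has diagonal blocks
$$
\begin{bmatrix}0&-A_i^T\\A_i&D_i\end{bmatrix}.
$$
Consider an equilibrium $(\theta^\circ,z^\circ)$ at which every $D_i+D_i^T\succ0$. The identity $\operatorname{Re}z^*Mz=\sum_i\operatorname{Re}y_i^*D_iy_i$ shows that
$$
\ker M=\ker M^T=\{z: y_i=0,\ A_i\omega_i=0\text{ for all }i\}.
$$
It also shows that the eigenvalues of $M$ on the orthogonal complement have positive real parts.

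Let the columns of $Z_0$ and $Z_1$ be orthonormal bases of the kernel and its complement. With $H_\theta=\partial_\theta H(\theta^\circ,z^\circ)$ and $M^\dagger$ the pseudoinverse, set
$$
B=\mathcal GZ_0,\qquad K=-Z_0^TH_\theta,\qquad T=\mathcal GM^\dagger H_\theta.
$$

**Lemma IV.6.** Suppose that $B$ has full column rank and that there are $\Pi,\Xi\succ0$ with
$$
\Pi B=K^T\Xi,\qquad \Pi T+T^T\Pi\prec0. \tag{6}
$$
If $M$ is invertible, only the second condition is required. Then there are $\epsilon_1,r>0$ such that the following hold for every $\epsilon\le\epsilon_1$.

(a) Every solution of (3) that eventually stays within distance $r$ of the equilibrium converges to it.

(b) There is $r_\epsilon>0$ with the following property. If the solution of (3) from the algorithm's initial point comes within distance $r_\epsilon$ of the equilibrium, then the iterates (2) converge to the equilibrium with probability tending to one as $t_0\to\infty$.

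These numbers can be chosen uniformly over families with bounded data for which the hypotheses hold with uniform margins. The choice of $\epsilon_1$ needs no upper bound on $\Xi$.

*Proof.* Define coordinates $e=(x,u,\eta)$ by $x=\theta-\theta^\circ$ and $z-z^\circ=Z_0u+M^\dagger H_\theta x+Z_1\eta$. We have $Z_0^TM(\theta)Z_0=0$ for every $\theta$, and $Z_0^TM(\theta)=O(|x|)$. With $S=Z_1^TMZ_1$, it follows that
$$
\begin{aligned}
\dot x&=\epsilon\big(Bu+Tx+O(|\eta|)\big),\\
\dot u&=-Kx+O\big(|x|(|x|+|\eta|)\big),\\
\dot\eta&=-S\eta+O\big((|x|+\epsilon)|e|\big).
\end{aligned}
$$
The first two equations have primal-dual form, with multiplier $u$. Let $P\succ0$ solve $S^TP+PS=I$. For $\kappa_1\ge1\ge\kappa_2>0$, define
$$
V_\epsilon=\epsilon^{-1}x^T\Pi x+u^T\Xi u+\kappa_1\eta^TP\eta-\kappa_2x^TBu.
$$
The terms $2x^T\Pi Bu$ and $-2u^T\Xi Kx$ cancel by (6). Therefore,
$$
\begin{aligned}
\dot V_\epsilon\le{}&-(c-C\kappa_2)|x|^2+C|x||\eta|-\kappa_1|\eta|^2-\kappa_2\epsilon|Bu|^2\\
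&+C\kappa_1\epsilon|e|(|x|+|\eta|)+C'|e|(|x|^2+|\eta|^2),
\end{aligned}
$$
where only $C'$ depends on $\|\Xi\|$ and $\kappa_1$. Note that
$$
\epsilon|e|(|x|+|\eta|)\le C\sqrt\epsilon\,(|x|^2+|\eta|^2+\epsilon|u|^2).
$$
Choose $\kappa_2$ small, then $\kappa_1$ large, then $\epsilon_1$ and $r$ small. Within distance $r$ and for $\epsilon\le\epsilon_1$, we obtain
$$
\dot V_\epsilon\le-c(|x|^2+|\eta|^2+\epsilon|u|^2),\qquad V_\epsilon\asymp\epsilon^{-1}|x|^2+|u|^2+|\eta|^2. \tag{7}
$$
Hence $\dot V_\epsilon\le-c\epsilon V_\epsilon$, which proves (a).

For (b), choose $v_0$ so that $\{V_\epsilon\le v_0\}$ lies within distance $r/2$ for all $\epsilon\le\epsilon_1$. Choose $r_\epsilon$ so that $V_\epsilon<v_0/4$ within distance $r_\epsilon$. Truncate the algorithm well outside the ball of radius $r$ and the mean trajectory leading to it.

On any horizon $\sum_{t<t_1}\alpha_t\le C$ we have $t_1=o(t_0)$, so $\epsilon_t\to\epsilon$ uniformly. Apply Lemma IV.5 to the coordinate functions and use Gronwall's inequality. This gives a deterministic time $t_1$ at which $V_{\epsilon_{t_1}}(Y_{t_1})<v_0/2$ with probability tending to one.

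Next apply Lemma IV.5 to $V_{\epsilon_t}$, cut off outside the ball of radius $r$. With probability tending to one, $\sup|\mathcal E_t|\le v_0/4$, all jumps are shorter than $r/2$, and $\sup|\theta_\perp|\le1$. For large $t_0$, (5) and (7) give by induction that $V_t=V_{\epsilon_t}(Y_t)$ satisfies
$$
V_t\le v_0,\qquad V_{t+1}\le(1-c\epsilon_t\alpha_t)V_t+\mathcal E_{t+1}-\mathcal E_t\qquad(t\ge t_1).
$$
So $V_t-\mathcal E_t$ decreases to a finite limit, and $\sum\epsilon_t\alpha_tV_t<\infty$. Since $\sum\epsilon_t\alpha_t=\infty$, we get $V_t\to0$. The truncation is never active on this event. The uniformity statement follows from the choices above. ∎

We turn to $\mathcal P_\delta$. Its multiplicative baseline is a variant of the feature amplification used by Tsitsiklis and Van Roy [18]. From here on, constants depend on the construction, but not on $\delta$ or $\epsilon$.

The dynamics (3) decouple over blocks. Critic components with zero reward that start at zero stay at zero. So we fix a block $j$, write $\theta$ and $\delta$ for $\theta_j$ and $\delta_j$, and keep only agents $j$ and $N$.

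In this block, agent $j$ has $\Phi=\sigma(\xi-\theta,1)$. Nonterminal steps carry the fraction $1/(\gamma\sqrt m)$ of $\nu$. Thus $\gamma\mathbb E[\Phi\psi_j(s')]=(\nu/m)(R-\theta,1)$. With $\bar\sigma=\mathbb E[\sigma\mathbb 1\{\text{block }j\}]$, we find
$$
\Gamma=\nu\begin{bmatrix}1+\theta^2&-\theta\\-\theta&1\end{bmatrix},\quad
A=\nu\begin{bmatrix}1+\theta^2&-\frac{R(1+R\theta)}m\\-\theta&\frac{R^2}m\end{bmatrix},\quad
b=\delta\bar\sigma\begin{bmatrix}-\theta\\1\end{bmatrix}. \tag{8}
$$
Let $x=\theta-R$ and $k=\bar\sigma/\nu$. Then
$$
\det A=-\nu^2Rx/m,\qquad \det(D+D^T)=\nu^2(8-8Rx/m-x^2/m^2).
$$
Using $R/m\le1/2$ and $(1+R)^2\le2m$, we see that $D+D^T\succ0$ for $\theta\in\Theta=[-1,R+\frac54]$.

Agent $N$ has $A_N=\nu(1+\theta^2)$ and $b_N=\bar\sigma\mathbb E[h(\xi)](R^*-\theta)$. The two TD solutions and their sum are therefore
$$
\chi_N=f:=k\,\mathbb E[h(\xi)]\,h'(\theta),\qquad \chi_j=-k\delta/x,\qquad F=f-k\delta/x. \tag{9}
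$$
Thus agent $N$ supplies a positive multiple of the exact gradient. Note that $f>0$ and $f'<0$ at $\theta=R$.

Now let $z=(\omega_j,y_j)\in\mathbb R^4$, $g=\bar\sigma/N$, $\iota=(1,0,1,0)$ and $\hat b=\bar\sigma(0,0,-\theta,1)$. The block dynamics are
$$
\dot x=\epsilon g(w_N+\iota^Tz),\quad \dot w_N=\nu(1+\theta^2)(f-w_N),\quad \dot z=\delta\hat b(x)-M(x)z. \tag{10}
$$
The omitted variable obeys $\dot y_N=\nu(1+\theta^2)(f-w_N-y_N)$. It is a stable filter of $f-w_N$ and does not feed back.

At $x=0$, the matrix $A$ is symmetric with null vector $n=(R,m)$, and
$$
\Gamma n=\nu(0,1),\quad A'n=\nu(R^2,-R),\quad n^TA'n=-\nu R,\quad n^Tb=\delta\bar\sigma. \tag{11}
$$
The last identity shows that the TD equation has no solution there.

The zero eigenvalue of $M(0)$ is simple, so it continues to a smooth eigenvalue $\mu(x)$. Normalize its right and left eigenvectors $\varrho(x)$ and $\ell(x)$ by $\varrho(0)=(n,0)$, $\ell^T\varrho=1$ and $\ell^T\varrho'=0$. Set $B_0=\iota^T\varrho$.

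**Lemma IV.7.** Near $x=0$ we have $\mu(x)\asymp x^2$, $B_0>0$ and $(f/B_0)'<0$.

*Proof.* By (8) and (11), the vector
$$
\varrho_1=\Big(-\frac{R^2}{|n|^2}(m,-R),\ \frac Rm\,n\Big)
$$
is orthogonal to $\varrho(0)$ and solves $M(0)\varrho_1+M'(0)\varrho(0)=0$. Hence $\mu'(0)=0$ and $\varrho'(0)=\varrho_1$. Multiplying the first block of $M\varrho=\mu\varrho$ by $n^T$ gives
$$
\mu=\frac{\nu R^2}{m|n|^2}x^2+O(x^3).
$$
Also $B_0(0)=R$ and $B_0'(0)=R^4/(m|n|^2)>0$. The last claim follows from $f>0$ and $f'<0$. ∎

The next lemma gives a region of attraction whose width in $x$ does not shrink with $\epsilon$.

**Lemma IV.8.** There is $c_1>0$ such that the following holds for small $\delta$. Suppose a solution of (10) satisfies, at some time,
$$
|x|\le c_1\delta,\qquad \epsilon(1+|z|^2+w_N^2)\le c_1\delta^3.
$$
Then it converges to an equilibrium with $x=0$ and $z=-(f/R)\varrho(0)+O(\delta)$.

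*Proof.* Let $\bar z=(M+\varrho\ell^T)^{-1}(I-\varrho\ell^T)\hat b$. Decompose $z=u\varrho+\delta\bar z+\zeta$, where $u=\ell^Tz$ and $\ell^T\zeta=0$. Set
$$
\eta=(\zeta,\ w_N-f),\qquad p=u+(f+\delta\iota^T\bar z)/B_0.
$$
Since $\ell'^T\varrho=0$, we have $\dot u=\delta\ell^T\hat b-\mu u+\dot x\,O(\delta+|\eta|)$. For a frozen $x\ne0$, the critics are at rest exactly when $\eta=0$ and $B_0p=F$. It follows that
$$
\begin{aligned}
\dot x&=\epsilon g\big(B_0p+O(|\eta|)\big),\\
\dot p&=\mu(F/B_0-p)+\dot x\big[(f/B_0)'+O(\delta+|\eta|)\big],\\
\dot\eta&=-S(x)\eta+\dot x\,O(1+|p|+|\eta|),
\end{aligned}
$$
where $S=\operatorname{diag}(M+\varrho\ell^T,\nu(1+\theta^2))$. The product $\mu F$ extends smoothly to $x=0$.

The eigenvalues of $S(0)$ have positive real parts, so $S(0)^TP+PS(0)=2I$ for some $P\succ0$. With $\kappa=\frac12|(f/B_0)'|_{x=0}$, define
$$
\mathcal H=-\int_0^x\frac{\mu F}{gB_0^2}\,dx+\epsilon\Big(\frac{p^2}2+\eta^TP\eta+\kappa xp\Big),\qquad \Omega=\delta x^2+\epsilon p^2+|\eta|^2.
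$$
For a small $c_0$ and $|x|\le c_0\delta$, (9) gives $-x\mu F\asymp\delta x^2$. We may assume $\epsilon\le\delta^3$, so $\mathcal H\asymp\delta x^2+\epsilon(p^2+|\eta|^2)$.

Choose $c_2$ so that the set $\{|x|\le c_0\delta,\ \mathcal H\le c_2\delta^3\}$ does not meet $|x|=c_0\delta$. On this set $\epsilon(1+p^2+|\eta|^2)\le C\delta^3$, and therefore
$$
|\dot x|(1+|p|+|\eta|)\le C\delta^{3/2}\sqrt\Omega. \tag{12}
$$
The two terms $\pm\epsilon\mu Fp/B_0$ in $\dot{\mathcal H}$ cancel, leaving
$$
\begin{aligned}
\dot{\mathcal H}/\epsilon\le{}&\kappa x\mu F/B_0+\big[(f/B_0)'+\kappa+O(\delta)\big]p\dot x-|\eta|^2\\
&-\mu(p^2+\kappa xp)+C\delta|x||\eta|+C(|x|+|\eta|)|\dot x|(1+|p|+|\eta|).
\end{aligned}
$$
By Lemma IV.7, the first line is at most $-c\Omega+C\epsilon|p||\eta|\le(-c+C\sqrt\epsilon)\Omega$.

In the second line, the first term is at most $\kappa^2\mu x^2/4\le C\delta\Omega$. The second is at most $C\sqrt\delta\,\Omega$. The third is at most $C\delta\Omega$ by (12).

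Hence $\dot{\mathcal H}\le-c\epsilon\mathcal H$ for small $\delta$. The set is invariant, and $(x,p,\eta)\to0$ in it. For small $c_1$, the hypothesis places the solution in this set. ∎

It remains to decide whether the solution enters this region or passes through it.

**Lemma IV.9.** Start (10) from $\theta=0$, $w_N=0$ and $z=0$, and let $\delta$ be small.

(a) If $\epsilon\le c\delta^3$, the solution converges to the equilibrium of Lemma IV.8.

(b) If $C\delta^3\le\epsilon\le c$, it converges to an equilibrium with $F(\theta)=0$ and $\theta=R^*+O(\delta)$.

*Proof.* Denote continuous time by $\tau$. While $\theta\in\Theta$, the variable $w_N$ is bounded and
$$
|w_N-f|\le Ce^{-\nu\tau}+C\sup|\dot x|. \tag{13}
$$
Consider a system $\dot z=-M(x)z+(o_1,o_2)$ with $z=(\omega,y)$. For a small fixed $\kappa$, let $\mathcal L=|z|^2+\kappa y^TA\omega\asymp|z|^2$. Differentiation and Young's inequality give
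$$
\dot{\mathcal L}\le-c(|y|^2+|A\omega|^2)+C\big(\dot x^2|\omega|^2+|o_1||z|+|o_2|^2\big).
$$
Since $|\det A|\asymp|x|$, we have $|A\omega|\ge c|x||\omega|$. Thus
$$
\dot{\mathcal L}\le-(cx^2-C\dot x^2)\mathcal L+C|o_1|\sqrt{\mathcal L}+C|o_2|^2. \tag{14}
$$
Fix $\kappa_0>0$ that is small relative to $\min_{[-1,R+1/2]}f$ and to $|f(R+\frac54)|$.

(a) Apply (14) to $z-z^*$, where $z^*(x)=(A^{-1}b,0)$. We have $|z^*|\le C\delta/|x|$ and $|z^{*\prime}|\le C\delta/x^2$. Initially, $\mathcal L=O(\delta^2)$.

As long as $\theta\in[-1,R-c_1\delta]$ and $\mathcal L\le\kappa_0^2$, we have $|z|\le C$ and $|\dot x|\le C\epsilon$. Then
$$
\dot{\mathcal L}\le-c\delta^2\mathcal L+C(\epsilon/\delta)\sqrt{\mathcal L}.
$$
Hence $\sqrt{\mathcal L}\le C\max\{\delta,\epsilon/\delta^3\}<\kappa_0$, and the bound on $\mathcal L$ is never violated.

For $x<0$ we have $\iota^Tz^*>0$. By (13), $\dot x\ge c\epsilon$ after a bounded initial period, during which $\theta$ moves by $O(\epsilon)$. So $x$ reaches $-c_1\delta$ with $z$ and $w_N$ bounded, and Lemma IV.8 applies.

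(b) Apply (14) to $z$ itself, with $o_1=0$ and $|o_2|\le C\delta$. As long as $\theta\in\Theta$ and $\mathcal L\le\kappa_0^2$, we have $|\dot x|\le C\epsilon$. After a bounded initial period, $\dot x=\epsilon g(f+O(\kappa_0+\epsilon))$. Thus $\theta$ rises to $R+\frac12$ at speed at least $c\epsilon$, and then stays in $[R+\frac12,R+\frac54)$.

Where $|x|\ge\epsilon^{1/3}$, (14) gives $\dot{\mathcal L}\le-c\epsilon^{2/3}\mathcal L+C\delta^2$. The interval $|x|\le\epsilon^{1/3}$ is crossed once, in time at most $C\epsilon^{-2/3}$, and there $\dot{\mathcal L}\le C\epsilon^2\mathcal L+C\delta^2$. Together these bounds give
$$
\mathcal L\le C\delta^2\epsilon^{-2/3}<\kappa_0^2
$$
when $\epsilon/\delta^3$ is large. The estimates therefore hold for all time.

After $\theta$ passes $R+\frac12$, (13) and (14) eventually give $|z|=O(\delta)$ and $\dot x=\epsilon g(f+O(\delta+\epsilon))$. So the solution eventually stays within $O(\delta+\epsilon)$ of the point with $\theta=R^*$ and zero critics. The function $F$ has a zero at $R^*+O(\delta)$, where $M$ is invertible and $T=gF'\le-c$. Lemma IV.6(a) gives convergence to this equilibrium. ∎

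We can now state the main result.

**Theorem IV.10.** Let Assumptions IV.1–IV.3 hold.

(a) For every problem, the following holds almost surely. If the iterates (2) converge and the limit policy satisfies $\Delta(\theta)<R_\gamma$, then $\theta\in\Lambda$.

Conversely, for every $R>R_\gamma$, $d\ge1$ and $N>d$, there are $c,C,\delta_0>0$ with the following properties. Let $0<\delta\le\delta_0$ and run (2) on $\mathcal P_\delta$ with all variables initially zero. Each convergence statement below holds with probability tending to one as $t_0\to\infty$.

(b) If $\epsilon\le c\delta^3$, then all critics converge and every local policy converges to $R\mathbf 1$. This policy has $\Delta=R$ and lies outside $\Lambda$. Its suboptimality is $\nu d\,(h(R^*)-h(R))/(1-\gamma)>0$, regardless of $\delta$.

(c) Fix $\delta$ and $\epsilon$ as in (b). Make any sufficiently small change of the rewards and features in the supremum norm, and of the transition kernel uniformly in total variation. Then all iterates still converge, and the limit policy still lies outside $\Lambda$. It is the unique solution near $R\mathbf 1$ of
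$$
\det A_1(\theta)=\dots=\det A_d(\theta)=0. \tag{15}
$$
In particular, it does not depend on any agent's reward.

(d) If $C\delta^3\le\epsilon\le c$, then all iterates converge, and the limit policy is a point of $\Lambda$ within $C\delta$ of the global optimum.

*Proof.* (a) Convergent iterates stay in some ball. Apply Lemma IV.5 to the coordinate functions for a countable family of truncations. Since $\sum\alpha_t=\sum\epsilon_t\alpha_t=\infty$, the limit is almost surely an equilibrium of (3). By Lemma IV.4, every $A_i$ is invertible there. Hence $y_i=0$, $A_iq_i=b_i$ and $G\sum_iw_i=0$.

(b) Applying Lemma IV.9(a) in every block, the solution of (3) converges to an equilibrium with policy $R\mathbf 1$. We verify (6) there.

By (11), the equilibrium has $y_j=\delta_j\bar\sigma n/(\nu m)$ in block $j$. The matrices $B$, $K$ and $T$ are diagonal, with
$$
B_{jj}=\frac{gR}{|n|},\qquad K_{jj}=\frac{\delta_j\bar\sigma R}{m|n|},\qquad T_{jj}=g\Big(f'-\frac{fB_0'}{B_0}\Big)\Big|_{x=0}+O(\delta).
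$$
For the last formula, agent $N$ contributes $gf'$. For agent $j$, Lemma IV.8 and the identity $M\varrho'=-M'\varrho$ at $x=0$ give $M^\dagger H_\theta=-(f/R)\varrho'(0)+O(\delta)$.

By Lemma IV.7, $T\preceq-cI$ for small $\delta$. So (6) holds with $\Pi=I$ and $\Xi=K^{-T}B\succeq cI$, and $\epsilon_1$ is independent of $\delta$. Lemma IV.6(b) gives convergence. The remaining claims follow from (4), (11) and $\Delta(\theta)=\max_j|\theta_j|$.

(c) Small perturbations preserve the uniform return to the hub. Hence Assumption IV.1 persists, and the stationary law changes continuously. So do the finitely many coefficients of the polynomial system (3).

For $\mathcal P_\delta$, the Jacobian of (15) at $R\mathbf 1$ is diagonal and invertible. Thus (15) keeps a unique nearby solution. At this solution $A_1,\dots,A_d$ have corank one, and each $b_i$ with $i\le d$ remains outside the range of $A_i$. The policy is therefore outside $\Lambda$.

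The constant term of $H$ is orthogonal to $\ker M^T$. So the critics have a $d$-dimensional affine space of rest points, which varies continuously with the problem. Since $B$ remains invertible, exactly one of them satisfies $\mathcal Gz=0$. This is the perturbed equilibrium.

For $\mathcal P_\delta$, the matrix $BK$ has distinct positive eigenvalues. After perturbation, we can therefore write $BK=U^{-1}\mathcal DU$, with $U$ close to $I$ and $\mathcal D$ positive diagonal. Then
$$
\Pi=U^TU,\qquad \Xi=K^{-T}U^T\mathcal DUK^{-1}
$$
satisfy the equality in (6), and the inequality holds by continuity. The radius $r_\epsilon$ is uniform over small perturbations. The unperturbed solution comes within $r_\epsilon/2$ of its equilibrium in finite time, so the perturbed solution comes within $r_\epsilon$ of its own. Lemma IV.6(b) applies. Finally, no reward appears in (15).

(d) Combine Lemma IV.9(b) with Lemma IV.6(b), using $\Pi=I$. ∎

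We close with a remark on why part (c) uses $d$ different critics. Group agents with identical features into classes, and let $k_1,k_2,\dots$ be the coranks of their TD matrices at an equilibrium policy $\theta$ with all $D_i+D_i^T\succ0$. Suppose that $\theta$ remains an equilibrium policy under every small change of the rewards.

Since $\Gamma_1\succ0$, such a change can add $A_1\omega$ to $b_1$ for any small $\omega$. This shifts the rest points of the first critic by $\omega$, and its effect on the actor must be cancelled by kernel vectors. Hence $\sum_lk_l\ge d$.

On the other hand, tuples of matrices with these coranks form a manifold of codimension $\sum_lk_l^2$. A $d$-parameter family of translates of this manifold has measure zero if $\sum_lk_l^2>d$. So, after almost every constant perturbation of the class matrices, $\sum_lk_l^2\le d$ at every policy.

The two inequalities force exactly $d$ classes of corank one. In this generic sense, a reward-independent limit requires $d$ distinct critics. For $d\ge2$, it cannot come from a single shared critic.

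## V. NUMERICAL EXAMPLE

The table evaluates the formulas above; no simulation is involved. The last column is the fraction of the available improvement that the limit in Theorem IV.10(b) achieves, namely $(h(R)-h(0))/(h(R^*)-h(0))$.

| $\gamma$ | $R_\gamma$ | $R$ | Fraction achieved |
|---|---|---|---|
| 0.9 | 0.484 | 0.50 | 0.66 |
| 0.99 | 0.142 | 0.15 | 0.28 |
| 0.999 | 0.045 | 0.05 | 0.11 |

For $\gamma=0.99$, the network can stop 0.15 standard deviations from its starting point, although the behavior policy has positive density all the way to the optimum. For $R\le2R_\gamma$, the fraction achieved is $O(\sqrt{1-\gamma})$ as $\gamma\to1$.

## VI. CONCLUSIONS

In this paper, we showed that $\sqrt{\gamma^{-2}-1}$ is the largest radius within which limits of policy consensus are guaranteed to be stationary, for compatible GTD critics with baselines. Beyond it, agents that follow the algorithm and are indifferent to the policy can determine the limit. This happens on an open set of problems, with bounded iterates and with TD equations that are nonsingular for almost every policy. Nonsingularity therefore cannot be weakened to hold almost everywhere.

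In our construction, the initial step size ratio at which the failure begins has order $\delta^3$. We did not determine the constant in this threshold, and our results concern critics without regularization.

## REFERENCES

[1] T. Degris, M. White, and R. S. Sutton, "Off-policy actor-critic," ICML, 2012. arXiv:1205.4839, with errata.

[2] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller, "Deterministic policy gradient algorithms," ICML, 2014.

[3] R. S. Sutton, C. Szepesvári, and H. R. Maei, "A convergent O(n) temporal-difference algorithm for off-policy learning with linear function approximation," NIPS, 2008.

[4] H. R. Maei, C. Szepesvári, S. Bhatnagar, and R. S. Sutton, "Toward off-policy learning control with function approximation," ICML, 2010.

[5] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," ICML, 2018.

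[6] Y. Zhang and M. M. Zavlanos, "Distributed off-policy actor-critic reinforcement learning with policy consensus," arXiv:1903.09255, 2019.

[7] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[8] E. Graves, E. Imani, R. Kumaraswamy, and M. White, "Off-policy actor-critic with emphatic weightings," *Journal of Machine Learning Research*, vol. 24, 2023.

[9] Y. Liu, A. Swaminathan, A. Agarwal, and E. Brunskill, "Off-policy policy gradient with state distribution correction," arXiv:1904.08473, 2019.

[10] H. R. Maei, "Convergent actor-critic algorithms under off-policy training and function approximation," arXiv:1802.07842, 2018.

[11] J. Z. Kolter, "The fixed points of off-policy TD," NIPS, 2011.

[12] P. Amortila, N. Jiang, and C. Szepesvári, "The optimal approximation factors in misspecified off-policy value function estimation," ICML, 2023.

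[13] H. Na and D. Lee, "R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes," arXiv:2601.20599, 2026.

[14] S. Zhang, B. Liu, H. Yao, and S. Whiteson, "Provably convergent two-timescale off-policy actor-critic with function approximation," ICML, 2020.

[15] P. Bianchi and J. Jakubowicz, "Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[16] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," ICML, 2008.

[17] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[18] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.
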